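# The Price of Precision: Sharp Identifying Supports for Coalition Routing Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

The COVER framework identifies a contrast between frozen routing policies exactly when the contrast lies in the span of the executed feature rows. For teams of $k$ out of $n$ workers with interactions of order $d$, this can require $\binom nd$ executions, even for two policies. We determine the requirement at every tolerance. Let $s=\min\{k,n-k\}\ge d$, and let values lie in $[0,1]$. The worst-case support needed to identify all contrasts among $K$ policies within $\epsilon\le1/4$ has order

$$\min\left\{n^d,\ \Big(\frac ns\Big)^d+\frac{n^dK\log(1/\epsilon)}{s\log(en/s)}\right\},$$

with constants depending only on $d$. The upper bound uses a support chosen before any outcome is seen. The lower bound also applies to adaptive evaluation. In particular, a vanishing fraction of the exact support suffices precisely when $s\to\infty$ and $K\log(1/\epsilon)=o\big(\log\binom nk\big)$.

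## 1 The problem: how much does a tolerance save?

Suppose several routers are to be compared on one task under one downstream stack. Each router is a probability distribution on a finite action set $\mathcal U$. Executing action $a$ reveals a value $f(a)=\phi(a)^\top\theta$, where the features $\phi$ are declared and $\theta$ is unknown.

The main theorem of COVER (Anonymous, 2027, Theorem 1) says that a support $O$ determines the contrast between $\pi$ and $\rho$ if and only if their expected feature difference $g$ belongs to $\operatorname{rowspan}(\Phi_O)$. Its support laws follow from this condition. Its natural experiments, however, are judged at tolerances of $.01$ and $.05$, and the row-span condition does not say what a tolerance is worth.

The difference can be large. Take $2k$ workers arranged in $k$ pairs, with additive team values in $[0,1]$. Policy $\pi$ selects the first member of pair $i$ with probability $u_i$, and otherwise the second. Policy $\rho$ always selects the team $S_0$ of second members. If the $u_i$ are linearly independent over the rationals, exact identification needs at least $k$ executions. Now let $S_j$ use the first member of pair $i$ exactly when the $j$th binary digit of $u_i$ is one. The contrast equals

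$$\sum_{j\ge1}2^{-j}\big(f(S_j)-f(S_0)\big).$$

Eight executions therefore determine it within $.01$, however large $k$ is. This suggests the question:

> How many actions must be executed to determine every policy difference within $\epsilon$?

We answer it, up to constants, for every fixed interaction order and all team sizes, numbers of policies, and tolerances $\epsilon\le1/4$. We first state the tolerance form of the certificate and a lower bound for general feature maps. We then give the sharp coalition law, which is the main result, followed by its consequences for compression and stability.

## 2 Related work and novelty boundary

The closest result is COVER's exact law $\binom nd$, which rests on the rank theorem of Gottlieb (1966). Uribarri & Matakos (2026) prove query lower bounds by interaction order for another exact target, the Shapley value. For bounded degree-$d$ polynomials on the cube, van Doornmalen et al. (2026) show that recovering the whole table uniformly takes order $n^d$ noiseless queries even with a tolerance. Eskenazis & Ivanisvili (2022) need only logarithmically many random queries for mean-square recovery, but allow a probability of failure. Our targets are prescribed contrasts, and our guarantee covers every table consistent with the observations.

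Several ingredients are classical, and we do not claim them.

- Proposition 1 is the Smolyak–Bakhvalov principle of optimal recovery (see Traub et al., 1988).
- Proposition 2 adapts the counting argument used for Euclidean sparse representation (Jeong & Kim, 2009; Mulayoff & Michaeli, 2018).
- Approximation by sampling is Maurey's method (Pisier, 1981), applied to tensor rank by Ergür et al. (2022).
- Lemma 2 uses the method of Kővári, Sós & Turán (1954) and Erdős (1964). Logarithmic savings from such decompositions go back to Lupanov (1956); Krapivin et al. (2025) give recent optimal forms. The parsing in Lemma 5 follows the idea of Tunstall (1967).
- Lemma 3 is related to the $\sqrt{\log(n/k)}$ gain in hypergraph discrepancy on sets of size $k\gtrsim\log n$, proved by Kang et al. (2016) after Erdős and Spencer. We need a dual estimate for arbitrary real tensors and all $k$, and prove it with a Riesz product.

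The contribution is the matching pair of bounds in Theorem 1, jointly in $n$, $k$, $K$ and $\epsilon$. We know of no earlier determination of this quantity.

## 3 The evaluation contract with a tolerance

Fix the task, the stack and the policies. Let $\mathcal V$ be the space of tables $a\mapsto\phi(a)^\top\theta$, and assume it contains the constants. A table is *admissible* if it belongs to $\mathcal V$ and takes values in $[0,1]$.

A support $O$ *$\epsilon$-identifies* a policy family $\Pi$ if every pairwise contrast can be estimated from $y_O=f|_O$ with error at most $\epsilon$, for every admissible $f$. Write $\kappa^\epsilon(\Pi)$ for the smallest size of such a support. Logarithms are natural unless marked.

### 3.1 Identifying a contrast to within a tolerance

Distance to the row span should be measured by COVER's conditioning number, evaluated on the full action set:

$$\chi_{\mathcal U}(g)=\min\{\|\lambda\|_1:\Phi^\top\lambda=g\}.$$

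**Proposition 1 (Tolerance certificate).** A support $O$ $\epsilon$-identifies a pair with feature difference $g$ if and only if some $\lambda\in\mathbb R^O$ satisfies

$$\chi_{\mathcal U}\big(g-\Phi_O^\top\lambda\big)\le2\epsilon.\tag{1}$$

The estimate $\lambda^\top(y_O-\frac12\mathbf 1)$ then has error at most $\epsilon$. An adaptive procedure that always estimates all contrasts of $\Pi$ within $\epsilon$ executes at least $\kappa^\epsilon(\Pi)$ actions on some admissible table.

At $\epsilon=0$, Equation 1 is the row-span condition. For $\epsilon>0$, the choice of actions can itself encode the target, as the binary digits did above. Each choice carries at most $\log|\mathcal U|$ units of information, which limits the saving.

**Proposition 2 (Information lower bound).** Let $R=\dim\mathcal V\ge2$, $K\ge2$, $J=\lfloor K/2\rfloor$ and $0<\epsilon\le1/4$. Some family $\Pi$ of at most $K$ policies has

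$$\kappa^\epsilon(\Pi)\ge\frac{(R-1)\,J\log\frac1{2\epsilon}}{\log|\mathcal U|+J\log\frac3\epsilon}.\tag{2}$$

At $\epsilon=0$, some pair of policies requires $R$ actions.

### 3.2 Coalition structure, the sharp law, and stability

Let the actions be the $k$-subsets of $[n]$, called teams. Let $\mathcal V$ be the $d$-additive class, spanned by the features $\mathbf 1\{I\subseteq S\}$ with $|I|\le d$. Put

$$s=\min\{k,n-k\},\qquad h=s\log(en/s),$$

so that $h$ is within a constant factor of $\log\binom nk$. Orders above $s$ give the same class as $d=s$. Let $\kappa^\epsilon_{d,k}(n,K)$ be the maximum of $\kappa^\epsilon(\Pi)$ over families of at most $K$ stochastic policies.

**Theorem 1 (Tolerance phase law).** For all $1\le d\le s$, $K\ge2$ and $0<\epsilon\le1/4$,

$$\boxed{\ \kappa^\epsilon_{d,k}(n,K)=\Theta_d\left(\min\left\{n^d,\ \Big(\frac ns\Big)^d+\frac{n^d}{h}\,K\log\frac1\epsilon\right\}\right).\ }\tag{3}$$

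The three terms have separate causes. The first is the rank of the feature map. The second is the cost of touching a constant fraction of the interactions. The third is the description length of the contrasts divided by the description length of one team.

Table 1 gives the second-order case. In its first row, about $(\log n)/k$ policies can be compared at the same order of cost as two.

*Table 1: Order of the worst-case support for $d=2$, two policies and fixed $\epsilon$.*

| Team size | Exact identification | Within $\epsilon$ |
|---|---|---|
| $2\le k\le\log n$ | $n^2$ | $n^2/k^2$ |
| $k=\lfloor\sqrt n\rfloor$ | $n^2$ | $n^{3/2}/\log n$ |
| $k=\lfloor n/2\rfloor$ | $n^2$ | $n$ |

Dividing Equation 3 by $n^d$ shows exactly when a tolerance changes the order of the support.

**Corollary 1 (Compression threshold).** Fix $d$. Along any sequence of parameters as in Theorem 1, $\kappa^\epsilon_{d,k}(n,K)=o\big(\binom nd\big)$ if and only if $s\to\infty$ and $K\log(1/\epsilon)=o\big(\log\binom nk\big)$.

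For $d\ge2$ and all but very small $s$, the saving also comes with bounded noise amplification.

**Corollary 2 (Stable optimal supports).** In Theorem 1, suppose $K\log(1/\epsilon)\le h\le s^d$. Every family of $K$ policies then has a support within the upper bound of Equation 3 on which each pair has a certificate satisfying Equation 1 and $\|\lambda\|_1\le4$. Observation errors of size at most $\eta$ therefore give contrast errors of at most $\epsilon+4\eta$.

Appendix A contains the proofs. The upper bound first approximates any policy within norm $1/2$ by a batch of $O_d\big((n/s)^d+n^d/h\big)$ teams, and repeats this on the residual. When $(n/s)^d$ dominates, executing every batch is too expensive. A second step then represents many batches exactly on one new support, at the order of cost of a single batch.

## 4 Scope and conclusion

Theorem 1 is a worst-case statement, and particular families can be much cheaper. For example, $K$ deterministic routers never need more than $K$ executions. The theorem also concerns identification. Monte Carlo sampling estimates all contrasts from $O(K\epsilon^{-2}\log K)$ executions if a fixed probability of failure is accepted, but it need not rule out tables with very different contrasts.

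The matching upper bound is specific to coalition features and assumes that the declared class is correct. We do not optimize the dependence on $d$, claim an efficient construction, or report experiments. Within this model, the support needed for a comparison is now determined up to constants, from exact identification to constant tolerance.

## A Formal identification details

Besides textbook facts, including the Khintchine and Brunn–Minkowski inequalities, we use two published results.

- **Gottlieb (1966).** For $d\le k\le n$, the inclusion matrix between the $d$-subsets and $k$-subsets of an $n$-set has full rank over $\mathbb R$.
- **Bohnenblust & Hille (1931).** If a real $j$-linear form is bounded by one on vectors with entries in $[-1,1]$, then its coefficients have $\ell_{2j/(j+1)}$ norm at most a constant depending only on $j$.

### A.1 The certificate and the lower bounds

A weight vector $\mu\in\mathbb R^{\mathcal U}$ acts on tables by $\mu(f)=\sum_a\mu(a)f(a)$. Identify two weight vectors when they agree on $\mathcal V$. This gives the dual space $X$ of $\mathcal V$, with norm

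$$\|\mu\|=\max\{\mu(f):f\in\mathcal V,\ \|f\|_\infty\le1\}=\chi_{\mathcal U}(\Phi^\top\mu).$$

The second equality is linear programming duality. Policies have norm one. Let $X_O$ be the span of the point masses $\delta_a$ with $a\in O$. Equation 1 says that $\operatorname{dist}(\pi-\rho,X_O)\le2\epsilon$.

**Proof of Proposition 1.** Put $\mu=\pi-\rho$. Since $\mu(1)=0$, the stated estimate has error $|(\mu-\lambda)(f-\frac12)|\le\frac12\|\mu-\lambda\|$.

Conversely, duality gives $f_0\in\mathcal V$ that vanishes on $O$ and satisfies $\|f_0\|_\infty\le1$ and $\mu(f_0)=\operatorname{dist}(\mu,X_O)$. The admissible tables $(1\pm f_0)/2$ agree on $O$, and their contrasts differ by this distance. The distance must therefore be at most $2\epsilon$.

For an adaptive procedure, let $O$ be the set it executes on the constant table $1/2$. The tables $(1\pm f_0)/2$ produce that same run, so the argument applies to $O$ for every pair. □

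**Proof of Proposition 2.** Let $Z=\{z\in X:z(1)=0\}$, which has dimension $R-1$, and let $B_Z$ be its unit ball. If $z\in B_Z$, then $2z$ has a representation whose positive and negative parts have equal mass at most one. Adding the same multiple of a point mass to both parts writes $2z$ as a difference of two policies.

Suppose $m\le|\mathcal U|$ actions suffice for every family of at most $K$ policies. Then any $z_1,\dots,z_J\in B_Z$ are all within $\epsilon$ of a common $X_O$ with $|O|=m$. The ball of radius $1+\epsilon$ in $X_O$ has an $\epsilon$-net of size at most $(1+2(1+\epsilon)/\epsilon)^m\le(3/\epsilon)^m$. Hence $B_Z^J$ is covered by at most $|\mathcal U|^m(3/\epsilon)^{mJ}$ balls of radius $2\epsilon$ in the maximum norm on $X^J$.

Each such ball meets $Z^J$ in a convex set $C$ with $(C-C)/2\subseteq2\epsilon B_Z^J$. By Brunn–Minkowski, $\operatorname{vol}C\le(2\epsilon)^{(R-1)J}\operatorname{vol}B_Z^J$. Thus

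$$|\mathcal U|^m(3/\epsilon)^{mJ}(2\epsilon)^{(R-1)J}\ge1,$$

which gives Equation 2.

Finally, no point mass lies in $Z$, so $X_O\cap Z$ is a proper subspace of $Z$ whenever $|O|<R$. Finitely many proper subspaces cannot cover $B_Z$. This proves the claim for $\epsilon=0$. □

**Conventions for coalitions.** Complementing teams preserves the $d$-additive class, so from now on $d\le k=s\le n/2$. Write

$$p=k/n,\qquad \ell=\log(en/k),$$

so that $p=e^{1-\ell}$ and $h=k\ell$. The symbols $\lesssim$ and $O(\cdot)$ hide constants depending only on $d$. We often use $\ell^ae^{-c\ell}\lesssim1$ for fixed $a,c>0$.

On teams of size $k$, a lower-order feature is a multiple of the sum of the order-$d$ features extending it. By Gottlieb's theorem, every $f\in\mathcal V$ therefore has a unique expression

$$f(S)=\sum_{I\subseteq S,\ |I|=d}\theta_I,\tag{4}$$

and $R=\binom nd$.

**Proof of the lower bound in Theorem 1.** Write $\kappa=\kappa^\epsilon_{d,k}(n,K)$. Since $\log\binom nk\le k\ell$, Proposition 2 gives $\kappa\ge1$ and

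$$\kappa\gtrsim\min\Big\{n^d,\ \frac{n^dK\log(1/\epsilon)}{k\ell}\Big\}.$$

It remains to show that $\kappa\gtrsim p^{-d}$.

Let $\pi$ be uniform, let $\rho$ select a fixed team $S_0$, and let $O$ $\epsilon$-identify this pair. Define $f_0(S)$ as the fraction of $d$-subsets of $S$ that lie in no team of $O\cup\{S_0\}$. This table is admissible and agrees with the zero table on $O$. Its contrast is at least

$$1-(|O|+1)\binom kd\Big/\binom nd\ \ge\ 1-(|O|+1)p^d.$$

The contrast must also be at most $2\epsilon\le1/2$. Hence $2\kappa\ge\kappa+1\ge p^{-d}/2$. □

### A.2 From teams to tensors

An *atom* is a vector in $[-1,1]^n$ with at most $k$ nonzero entries. For a tensor $H$ on $[n]^j$, let $\|H\|_*$ be the least value of $\sum_t|c_t|$ over representations

$$H=\sum_tc_t\,x_{t,1}\otimes\dots\otimes x_{t,j}$$

by atoms. Equivalently, $\|H\|_*$ is the maximum of $\langle F,H\rangle$ over multilinear forms $F$ bounded by one on atoms. Note that $\|H\otimes y\|_*\le\|H\|_*\|y\|_*$.

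A *box* is a product of sets of size at most $k$. Its indicator has norm at most one. We write $|H|_a=(\operatorname{mean}_I|H_I|^a)^{1/a}$, with the mean taken over all of $[n]^j$.

Call a tuple *proper* if its coordinates are distinct. For a weight vector $\mu$, define a tensor on $[n]^d$ by $M(\mu)_I=\sum_{S\supseteq I}\mu(S)$ on proper tuples, and by zero elsewhere. For $f$ as in Equation 4, let $F$ have entries $\theta_I/d!$ on proper tuples and zero elsewhere, and put $P(x)=F(x,\dots,x)$. Then

$$f(S)=P(\mathbf 1_S),\qquad \mu(f)=\langle F,M(\mu)\rangle.$$

For all vectors $x,v_1,\dots,v_d$, polarization gives

$$d!\,F(v_1,\dots,v_d)=\sum_{T\subseteq[d]}(-1)^{d-|T|}P\Big(x+\sum_{j\in T}v_j\Big).\tag{5}$$

**Lemma 1 (Transfer).** Every weight vector satisfies $\|\mu\|\lesssim\|M(\mu)\|_*$.

**Proof.** Let $\|f\|_\infty\le1$. We must show that $F$ is $O(1)$ on atoms.

First we bound $P(\mathbf 1_A)$ for $|A|=a\le k$. It vanishes if $a<d$, so assume $a\ge d$. For $0\le t\le a$, the average of $f$ over teams meeting $A$ in $t$ workers is

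$$Q(t)=\sum_{i=0}^d\frac{(t)_i\,(k-t)_{d-i}}{(a)_i\,(n-a)_{d-i}}\sum_{|I\cap A|=i}\theta_I,$$

where $(t)_i$ is a falling factorial. Thus $Q$ is a polynomial of degree at most $d$, bounded by one on $\{0,\dots,a\}$. Put $b=\lfloor a/d\rfloor\ge a/(2d)$. Lagrange interpolation at $0,b,\dots,db$ gives $|Q(k)|\le(d+1)(2dk/a)^d$. Only the term $i=d$ survives at $t=k$, so

$$|P(\mathbf 1_A)|=\frac{(a)_d}{(k)_d}\,|Q(k)|\le(d+1)(2d)^d.$$

Since $P$ is affine in each coordinate, the same bound holds on all nonnegative atoms. Equation 5 with $x=0$ now bounds $F$ on vectors in $[0,1/d]^n$ with at most $\lfloor k/d\rfloor$ nonzero entries. Every atom is a signed sum of $O(1)$ such vectors. □

We also need two consequences of the Bohnenblust–Hille inequality. Let $2\le j\le d$. If $H$ has order $j$ and is supported on one box, duality bounds $\|H\|_*$ by a constant times its $\ell_{2j/(j-1)}$ norm. Since $2j/(j-1)\le4$, Hölder's inequality gives

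$$\|H\|_*\lesssim k^{(j-1)/2}\Big(k^{-j}\sum_IH_I^4\Big)^{1/4}.\tag{6}$$

For general $H$, partition $[n]^j$ into at most $(2/p)^j$ boxes and apply Hölder's inequality again:

$$\|H\|_*\lesssim\Gamma_j|H|_4,\qquad\Gamma_j:=p^{-j}k^{(j-1)/2}.\tag{7}$$

### A.3 Box partitions and a logarithmic gain

Equation 7 does not contain the factor $\ell$ needed for Theorem 1. This subsection supplies it. We use the following form of $\log t\le t-1$:

$$\gamma\log(e/\gamma)\le\gamma\log(1/x)+x\qquad(\gamma,x>0).\tag{8}$$

**Lemma 2 (Box partition).** Let $1\le r\le d$ and $k^{r-1}\le\ell$. A set $E\subseteq[n]^r$ of density $\gamma>0$ can be partitioned into

$$O\Big(\gamma p^{-r}+\gamma\log(e/\gamma)\,\frac{n^r}{k\ell}+n^{r-1}\Big)$$

boxes.

**Proof.** For $r=1$, use $\lceil\gamma n/k\rceil$ sets. Let $r\ge2$, so that $k\le\ell\le\log(en)$. We may assume that $n$ exceeds a constant depending on $d$, since otherwise single points suffice.

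Remove boxes successively. Suppose the remaining set $E'$ has density $\gamma'>0$ with $\log(e/\gamma')\le\ell/4$. Let $t$ be the largest integer in $[1,k]$ with $t^{r-1}\log(e/\gamma')\le\ell/4$. Choose a uniform $i\in[n]$. Independently, for each of the other $r-1$ coordinates, choose a list of $t$ independent uniform elements.

Jensen's inequality, applied once for each list, shows that the product of $\{i\}$ with the lists lies in $E'$ with probability at least

$$(\gamma')^{t^{r-1}}\ge e^{-\ell/4}\ge(en)^{-1/4}\ge\frac{k+rt^2}{n}.$$

The probability of a repetition within some list is at most $rt^2/n$. Some choice of lists without repetitions therefore works for at least $k$ values of $i$. We can thus remove a box of size

$$kt^{r-1}\gtrsim\min\Big\{k^r,\ \frac{k\ell}{\log(e/\gamma')}\Big\}.$$

Charge each removed point the reciprocal of the size of its box. Number the points $|E|,|E|-1,\dots$ in order of removal, so that $\gamma'\ge j/n^r$ when point $j$ is removed. The number of removed boxes is at most a constant times

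$$\sum_{j=1}^{|E|}\Big(k^{-r}+\frac{\log(en^r/j)}{k\ell}\Big)\le\gamma p^{-r}+\gamma\log(e^2/\gamma)\frac{n^r}{k\ell}.$$

If a nonempty set remains, its density satisfies $\log(e/\gamma')>\ell/4$. Since $x\log(e/x)$ increases on $(0,1]$, we get $\gamma'\le4\gamma\log(e/\gamma)/\ell$. Partitioning this set along lines in the first coordinate uses at most $\gamma'n^r/k+n^{r-1}$ further boxes. □

**Lemma 3 (Logarithmic gain).** Let $2\le j\le d$ and $1\le q\le\min\{\ell,k^{j-1}\}$. Every tensor $H$ of order $j$ satisfies

$$\|H\|_*\lesssim\Gamma_j\big(q^{-1/2}|H|_2+q^{-1}|H|_8\big).$$

**Proof.** Write entries as $H_{ui}$, with $u\in[n]^{j-1}$ and $i\in[n]$. We use induction on $j$.

*Step 1: reducing the order.* Suppose $q<k^{j-2}$, which forces $j\ge3$. Partition $[n]$ into at most $2/p$ blocks $B$ of size at most $k$. Let $z^B$ have independent uniform signs on $B$ and vanish elsewhere. Put $H^B_u=\sum_iH_{ui}z^B_i$, so that $H=\sum_B\mathbb E[H^B\otimes z^B]$.

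For $a\in\{2,8\}$, the Khintchine and Hölder inequalities give $\mathbb E|H^B_u|^a\lesssim k^{a/2-1}\sum_{i\in B}|H_{ui}|^a$. A further use of Hölder's inequality gives

$$\sum_B\mathbb E|H^B|_a\lesssim p^{-1}k^{1/2}|H|_a.$$

Since $\Gamma_j=p^{-1}k^{1/2}\Gamma_{j-1}$, the induction hypothesis finishes this case.

In the remaining case, which includes $j=2$, put $r=j-1$ and $\tau=q/k^{r-1}$. Then $1\le\tau\le\min\{k,\ell\}$ and $k^{r-1}\le\ell$.

*Step 2: removing large entries.* Normalize so that $|H|_2+q^{-1/2}|H|_8=1$. We must prove $\|H\|_*\lesssim\Gamma_jq^{-1/2}$. The entries exceeding $q^{3/2}$ in absolute value form a tensor $H'$ with $|H'|_4^4\le q^{-6}|H|_8^8\le q^{-2}$. Equation 7 handles $H'$. We may therefore assume $|H_{ui}|\le q^{3/2}$ and $|H|_2\le1$.

*Step 3: a product representation.* Define

$$\beta_u=\max\Big\{1,\Big(\frac1n\sum_iH_{ui}^2\Big)^{1/2}\Big\},\qquad\zeta=\sqrt{\frac{\tau}{8k}},\qquad c_{ui}=\frac{\zeta H_{ui}}{\beta_u}.$$

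Then $\beta_u\le\ell^{3/2}$, $\operatorname{mean}_u\beta_u^2\le2$ and $\sum_ic_{ui}^2\le\zeta^2n$. Also $p|c_{ui}|\le e^{1-\ell}\ell^{3/2}/\sqrt8\le1$.

Let $y_1,\dots,y_n$ be independent, equal to $1$ or $-1$ with probability $p/2$ each, and zero otherwise. Put

$$L_{ui}=1+2(c_{ui}y_i)_+-p|c_{ui}|,\qquad L_u=\prod_iL_{ui}.$$

Each factor is nonnegative and has mean one. Moreover, $\mathbb E[L_{ui}y_i]=pc_{ui}$ and $\mathbb EL_{ui}^2\le1+2pc_{ui}^2$. Consequently

$$H_{ui}=\frac{\beta_u}{\zeta p}\,\mathbb E[L_uy_i],\qquad\mathbb EL_u^2\le e^{2\zeta^2k}=e^{\tau/4}.$$

Set $\Lambda=p^{-1/2}$ and $W_u=\beta_u\min\{L_u,\Lambda\}$. Then

$$H=\frac1{\zeta p}\,\mathbb E[W\otimes y]+D,\qquad D_{ui}=\frac{\beta_u}{\zeta p}\,\mathbb E[(L_u-\Lambda)_+y_i].\tag{9}$$

*Step 4: the truncation error.* Fix $u,i$, and let $L'$ be the product $L_u$ with its $i$th factor omitted. Given the other coordinates, the values of $(L_u-\Lambda)_+$ at $y_i=\pm1$ differ by at most $2|c_{ui}|L'$. Both vanish unless $(1+2|c_{ui}|)L'>\Lambda$. Since $\mathbb E(L')^2\le e^{\ell/4}$,

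$$|D_{ui}|\le|H_{ui}|\,\frac{(1+2|c_{ui}|)\,\mathbb E(L')^2}{\Lambda}\lesssim\ell^3e^{-\ell/4}\lesssim q^{-1/2}.$$

Equation 7 handles $D$.

*Step 5: the main term.* Fix $y$ and write $W=\int_0^{\max W}\mathbf 1\{W>t\}\,dt$. Apply Lemma 2 to each level set, and use Equation 8 with $x=(1+t)^{-2}$. This gives

$$\|W\|_*\lesssim p^{-r}\operatorname{mean}_uW_u+\frac{n^r}{k\ell}\Big(1+\operatorname{mean}_uW_u\log(1+W_u)\Big)+n^{r-1}\max W.$$

Here $n^r/(k\ell)\le p^{-r}/\tau$, and $n^{r-1}\max W\le p^{-r}\ell^{5/2}p^{1/2}\lesssim p^{-r}$. Also $\log(1+\beta L)\le\beta\log(1+L)$ for $\beta\ge1$. Hence

$$\|W\|_*\lesssim p^{-r}\Big(1+\operatorname{mean}_u\beta_u^2L_u\big(1+\tau^{-1}\log(e+L_u)\big)\Big).\tag{10}$$

Next, $\|y\|_*\le Y:=1+|\operatorname{supp}y|/k$, and $\mathbb EY=2$. Let $\mathbb E_u$ denote expectation under the law with density $L_u$. Under this law the coordinates remain independent, and

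$$\mathbb E_u|\operatorname{supp}y|\le p\sum_i(1+|c_{ui}|)\le2k.$$

Thus $\mathbb E_uY^2\lesssim1$. Concavity of $\log^2$ on $[e,\infty)$ gives

$$\mathbb E_u\log^2(e+L_u)\le\log^2(e+\mathbb EL_u^2)\lesssim\tau^2.$$

Multiply Equation 10 by $Y$, take expectations, and apply Cauchy–Schwarz under each $\mathbb E_u$. We obtain $\mathbb E[\|W\|_*\|y\|_*]\lesssim p^{-r}$. The main term of Equation 9 therefore has norm at most a constant times

$$\zeta^{-1}p^{-j}=\sqrt8\,\Gamma_jq^{-1/2}.\qquad\square$$

### A.4 Approximating one policy

From now on, put

$$q=\min\{\ell,k^{d-1}\},\qquad m_0=\frac{n^d}{kq}=\max\Big\{p^{-d},\frac{n^d}{k\ell}\Big\}.$$

**Lemma 4 (One batch halves the error).** There is an integer $m\lesssim m_0$ such that every policy $\pi$ admits teams $S_1,\dots,S_m$ with

$$\Big\|\pi-\frac1m\sum_{t=1}^m\delta_{S_t}\Big\|\le\frac12.$$

**Proof.** First let $d=1$, so that $m_0=1/p$. The vector $mM(\pi)$ has entries in $[0,m]$ and sum $mk$. Round each entry up or down to an integer $n_i$, preserving the sum. List each worker $i$ consecutively $n_i$ times, and deal the list cyclically into $m$ teams. Each team receives $k$ distinct workers. All inclusion probabilities are matched within $1/m$, so Lemma 1 bounds the error by $O(1/(pm))$.

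Now let $d\ge2$, and sample the teams independently from $\pi$. By symmetrization and Lemma 1, the expected error is $O(m^{-1}\mathbb E\|G\|_*)$, where $G=M(\sum_t\sigma_t\delta_{S_t})$ and the $\sigma_t$ are independent uniform signs.

Condition on the teams, and put $w=M(\sum_t\delta_{S_t})$. Each $G_I$ is a sum of $w_I$ independent signs, and the mean of $w$ is at most $\bar w:=mp^d$. Split $G=G'+G''$, where $G'$ keeps the entries with $w_I\le q\bar w$.

We have $\mathbb E|G'|_2\le\bar w^{1/2}$, and Khintchine's inequality gives $\mathbb E|G'|_8\lesssim(q\bar w)^{1/2}$. By Lemma 3,

$$\mathbb E\|G'\|_*\lesssim\Gamma_d(\bar w/q)^{1/2}=(mm_0)^{1/2}.$$

Divide each remaining entry equally among the teams containing it. That is, write $G''=\sum_tH^t$, where $H^t_I=G_I/w_I$ if $I\in S_t^d$ and $w_I>q\bar w$, and $H^t_I=0$ otherwise. Each $H^t$ is supported on a box, and $\mathbb E(H^t_I)^4\le3(q\bar w)^{-2}$. By Equation 6,

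$$\mathbb E\|G''\|_*\lesssim mk^{(d-1)/2}(q\bar w)^{-1/2}=(mm_0)^{1/2}.$$

The expected error is thus $O(\sqrt{m_0/m})$. In both cases, $m=\lceil Cm_0\rceil$ suffices for a large enough $C=C(d)$. □

Fix this $m$, and call a sum of $m$ point masses a *batch*. Any $\mu\in X$ can be written as $\alpha_+\pi_+-\alpha_-\pi_-$, where $\pi_\pm$ are policies, $\alpha_\pm\ge0$, and $\alpha_++\alpha_-=\|\mu\|$. Applying Lemma 4 to both policies uses two batches and weights of total absolute value at most $\|\mu\|$. The residual has norm at most $\|\mu\|/2$.

Start from a policy $\pi$ and repeat this for $r_\epsilon=\lceil\log_2(1/\epsilon)\rceil$ rounds. We obtain a linear combination $\lambda_\pi$ of at most $2r_\epsilon$ batches with

$$\|\pi-\lambda_\pi\|\le\epsilon,\qquad\|\lambda_\pi\|_1\le2.\tag{11}$$

### A.5 Sharing executions between batches

**Lemma 5 (Exact sharing).** Suppose $k^{d-1}\le\ell$, and put $b=\lceil\ell/k^{d-1}\rceil$. Any $b$ batches lie in a common space $X_O$ with $|O|\lesssim p^{-d}$.

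**Proof.** In this range $m\lesssim p^{-d}$. We first express the tensors of all the batches through one collection of $O(p^{-d})$ boxes, and then replace the boxes by teams.

*Step 1: common boxes.* For a batch $\nu$, the tensor $M(\nu)$ has integer entries in $[0,m]$ and mean at most $mp^d\lesssim1$. Expand its entries in base $B=\lceil p^{-1/4}\rceil\ge2$, which takes $O(1)$ digits. Over all batches, this gives digit tensors $D_1,\dots,D_T$ with $T\lesssim b$, each of mean $O(1)$.

For each proper tuple $I$, read the word $D_1(I),\dots,D_T(I)$ from left to right and cut it into phrases. A digit $z$ has weight $1+z$. A phrase ends as soon as its weight is at least $b/4$, or when the word ends. A phrase $\omega$ is specified by its starting position and its digits $\omega_t$.

Let $E_\omega$ be the set of proper tuples whose parsing contains $\omega$, and let $\gamma_\omega$ be its density. Each position of a word lies in exactly one phrase, so

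$$D_t=\sum_{\omega\text{ covering position }t}\omega_t\,\mathbf 1_{E_\omega}.$$

We need three estimates for the phrases that occur.

1. All phrases of a word except possibly the last have weight at least $b/4$, and the mean weight of a word is $O(b)$. Hence $\sum_\omega\gamma_\omega\lesssim1$.

2. Put $x_\omega=\prod_t2^{-2-\omega_t}$, the product running over the positions of $\omega$. Since $\sum_{z\ge0}2^{-2-z}=1/2$, these numbers sum to at most one for each starting position. Also $\sum_\omega\gamma_\omega\log(1/x_\omega)\le\operatorname{mean}_I\sum_t(2+D_t(I))\lesssim b$. Equation 8 therefore gives $\sum_\omega\gamma_\omega\log(e/\gamma_\omega)\lesssim b$.

3. Deleting the last digit of a phrase leaves a list of weight less than $b/4$. Such lists correspond to compositions of integers less than $b/4$, and there are at most $2^{b/4}$ of them. Since $b\le\ell+1$, the number of phrases is at most $T\,2^{b/4}B\lesssim\ell e^{\ell/2}$.

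Apply Lemma 2 to every $E_\omega$. The total number of boxes is

$$O\Big(p^{-d}+\frac{b\,n^d}{k\ell}+\ell e^{\ell/2}n^{d-1}\Big)=O(p^{-d}),$$

because $b\le2\ell/k^{d-1}$ and $n^{d-1}\le p^{-d}\,p\ell$. Each $M(\nu)$ is a nonnegative integer combination of the indicators of these boxes.

*Step 2: replacing boxes by teams when $d\ge2$.* Since $\nu(f)=\langle F,M(\nu)\rangle$, it suffices to recover $F(\mathbf 1_{A_1},\dots,\mathbf 1_{A_d})$ linearly from executed values, for each box $A_1\times\dots\times A_d$. The sides of a box are pairwise disjoint, because it contains only proper tuples. Splitting each box into $O(1)$ pieces, we may assume $|A_j|\le k/d$.

Fix one reserve set $A_0$ of $2k$ workers for all boxes. For each box, choose a team $S_0\subseteq A_0$ avoiding its sides, and disjoint sets $A_j'\subseteq S_0$ with $|A_j'|=|A_j|$. Take $x=\mathbf 1_{S_0}$ and $v_j=\mathbf 1_{A_j}-\mathbf 1_{A_j'}$ in Equation 5. This recovers $F(v_1,\dots,v_d)$ from $2^d$ team values.

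The recovered quantity differs from the desired one by a linear combination of coefficients $\theta_I$ with $I\cap A_0\ne\emptyset$. There are at most $2kn^{d-1}$ such coefficients. Each is recovered by executing all teams inside a $(k+d)$-set containing $I$, since the corresponding square inclusion matrix is invertible by Gottlieb's theorem. This takes $O(k^{d+1}n^{d-1})$ further executions in total. That is $O(p^{-d})$, because $k\le\ell\le\log(en)$.

*Step 3: replacing boxes by teams when $d=1$.* It suffices to put each $M(\nu)$ in the span of the executed team indicators. Call a vector in $\{0,\pm1\}^n$ a *swap* if it has equally many entries $1$ and $-1$, at most $k$ of each. Since $n\ge2k$, every swap is a difference of two team indicators.

For each box $A$, include the two teams for the swap $\mathbf 1_A-\mathbf 1_{\{1,\dots,|A|\}}$. Also include the team $[k]$. If $M(\nu)=\sum_Ac_A\mathbf 1_A$, it remains to represent

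$$z=\sum_Ac_A\mathbf 1_{\{1,\dots,|A|\}}-m\mathbf 1_{[k]}.$$

This integer vector is supported on $[k]$ and has sum zero. Since $0\le c_A\le m$, it satisfies $\|z\|_\infty\lesssim p^{-2}$.

The number of odd entries of $z$ is even, so some swap $x$ is supported exactly on them. Replace $z$ by $(z-x)/2$. The new vector is again integral, supported on $[k]$, and of sum zero, and its maximum norm is at most $(\|z\|_\infty+1)/2$. After $O(\ell)$ steps the vector is itself a swap. Over all batches, this adds $O(b\ell)=O(\ell^2)=O(1/p)$ teams. □

**Proof of the upper bound in Theorem 1.** Apply Equation 11 to each policy. This uses at most $2Kr_\epsilon$ batches. If $X_O$ contains all of them, every $\pi-\rho$ is within $2\epsilon$ of $X_O$. By Proposition 1, $O$ then $\epsilon$-identifies the family.

If $k^{d-1}\ge\ell$, execute every team in every batch. Then

$$|O|\le2Kr_\epsilon m\lesssim\frac{n^dK\log(1/\epsilon)}{k\ell}.$$

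If $k^{d-1}<\ell$, apply Lemma 5 to groups of $b$ batches. Then

$$|O|\lesssim\Big(1+\frac{Kr_\epsilon}{b}\Big)p^{-d}\lesssim p^{-d}+\frac{n^dK\log(1/\epsilon)}{k\ell}.$$

Finally, a row basis of $\binom nd\le n^d$ teams identifies every contrast exactly. Taking the smaller support proves Equation 3. □

**Proof of Corollary 2.** The condition $h\le s^d$ says that $\ell\le k^{d-1}$, so we may use the first support in the preceding proof. Its size is $O(n^dK\log(1/\epsilon)/h)$, which is within the upper bound of Equation 3 because $K\log(1/\epsilon)\le h$. It contains the support of every $\lambda_\pi$. By Equation 11, the certificate $\lambda=\lambda_\pi-\lambda_\rho$ satisfies Equation 1 and $\|\lambda\|_1\le4$. Changing each observation by at most $\eta$ changes the estimate by at most $4\eta$. □
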